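# Ergodicity on Random Sensor Networks: The Exact Error at the Worst Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under spectral conditions, the graph weak law of large numbers of Gama and Ribeiro estimates the mean of a stationary signal on $N$ nodes with mean squared error (MSE) of order $1/N$ at some node. This paper determines what can be achieved at all nodes of a sparse sensor network. Sensors form a Poisson process on the two-dimensional torus, the shift is a distance-weighted adjacency matrix, and the mean degree satisfies $(\log N)^{100}\le d=o(\sqrt N)$. We prove that the Perron eigenvector, which carries the ensemble mean, concentrates on a single bump. After rescaling, the bump converges uniformly to the Townes soliton, the positive radial solution of $\Delta Q-Q+Q^3=0$. Consequently, for Gaussian stationary signals with unit power at the lowest frequency, the minimax MSE at the worst node is $(C+o(1))\log(N/d^2)/d^2$, in probability over the network. The constant is explicit, and is about $22.5$ for the unweighted random geometric graph. The graph shift average attains this bound, constant included, when the power spectral density is bounded.

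**Index Terms.** Graph signal processing, ergodicity, lower bounds, random geometric graphs, eigenvector localization.

## I. Introduction

One realization of a stationary time series is enough to learn its mean. If the power spectral density (PSD) is bounded, the average of $N$ samples has MSE of order $1/N$. Gama and Ribeiro [1] carried this principle over to wide sense stationary (WSS) graph signals [2], whose mean is a multiple of the Perron eigenvector of the graph shift. Their estimator, the *graph shift average*, diffuses the realization through the graph. Under spectral conditions it achieves the classical rate at the best node. At the worst node their general bound does not decay, although they recover the rate $1/N$ at every node of the directed cycle and of dense Erdős–Rényi graphs.

This paper asks how far the worst-node bound can be improved on the application that motivates [1], a field of randomly placed sensors linked by distance. The simulations in [1] use a communication range comparable to the size of the field. We let the range shrink, so that the mean degree $d$ lies between $(\log N)^{100}$ and $o(\sqrt N)$. All degrees are then $(1+o(1))d$, and one might expect a nearly constant Perron vector and an error of order $1/N$ everywhere. We show instead that, for Poisson sensors on the torus and Gaussian signals, the best possible MSE at the worst node is

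$$
(C_K+o(1))\,p_1\,\frac{\log (N/d^2)}{d^2}. \tag{1}
$$

Here $p_1$ is the PSD at the lowest frequency and $C_K$ depends only on the second moment of the weight kernel. The worst node thus benefits from about $d^2/\log(N/d^2)$ samples rather than $N$. The cause is that the Perron vector collapses onto one slightly overpopulated region, where it takes a deterministic shape.

Existing convergence theorems for centralities of graphon models [3] and for Laplacians of geometric graphs [4] concern settings in which sampling fluctuations disappear in the limit. Localization of Perron vectors has been studied for networks with hubs [5] and for diluted lattices [6], and localized extreme eigenvectors of planar random geometric graphs have been observed numerically [7]. A localization transition has been proved for band random graphs, whose geometry is one-dimensional [8].

The closest results concern the Laplacian with a white noise potential, where the optimal fluctuation method [9] predicts a deterministic shape for extreme eigenfunctions. Dumaz and Labbé proved this in dimension one [10]. Chouk and van Zuijlen found the eigenvalue asymptotics in dimension two, through the variational problem that also appears here [11]. Hsu and Labbé extended these to dimension three and conjectured the shape of the eigenfunctions [12]. Theorem 1 below is the analogue of that shape statement for the top eigenvector of a planar geometric graph. We know of no earlier published result that gives even the order of its largest entry in this range of degrees.

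We first describe the network and the signal model (Sec. II). We then find the shape of the Perron vector and a spectral gap (Sec. III, Thm. 1). The proof adapts the exponential transformation of Hairer and Labbé [13] to the graph, and rules out ties between distant regions by inserting a sensor at random. From this we obtain (1) as a lower bound for all estimators and show that the graph shift average attains it (Sec. IV, Thm. 2). Conclusions follow (Sec. V), and the lemmas are proved in the appendices.

## II. Stationary Signals on Sensor Networks

Let $K(x)=\kappa(|x|)$ for $|x|\le1$ and $K(x)=0$ otherwise. We assume that $\kappa$ is Lipschitz and strictly positive on $[0,1]$, and that $\int_{\mathbb R^2}K=1$. This covers constant weights and the truncated Gaussian weights used in [1]. Put $a=\frac14\int|x|^2K(x)\,dx$.

**Definition 1 (Sensor network).** The nodes $u_1,\dots,u_{N'}$ form a Poisson process of intensity $N$ on the unit torus $\mathbb R^2/\mathbb Z^2$. For a range $\rho$, the graph shift has zero diagonal and entries

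$$
[\mathbf S]_{ij}=K\big((u_i-u_j)/\rho\big),\qquad i\ne j. \tag{2}
$$

The mean degree is $d=\pi N\rho^2$.

Throughout, $K$ is fixed, $N\to\infty$, and

$$
(\log N)^{100}\le d=o(\sqrt N). \tag{3}
$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf S$ and $\mathbf V=[v_{kj}]$ an orthonormal eigenbasis. Write $\mathbf v$ for the nonnegative unit Perron vector and $v_k$ for its entries. As in [1], a signal $\mathbf x$ is WSS with PSD $\mathbf p$ if

$$
\mathbb E[\mathbf x]=\mu\mathbf v,\qquad \operatorname{Cov}(\mathbf x)=\mathbf V\operatorname{diag}(\mathbf p)\mathbf V^{\mathsf T}. \tag{4}
$$

Expectations of signals are always conditional on the network. The graph shift average is

$$
\hat{\boldsymbol\mu}=\frac{\sum_{t<N'}\mathbf S^t\mathbf x}{\sum_{t<N'}\lambda_1^t}. \tag{5}
$$

It is unbiased, and by [1, Prop. 2] its MSE at node $k$ is

$$
e_k=p_1v_k^2+\sum_{j\ge2}p_j\left(\frac{\sum_{t<N'}\lambda_j^t}{\sum_{t<N'}\lambda_1^t}\right)^2v_{kj}^2 . \tag{6}
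$$

### A. The Townes Soliton

Let $Q$ be the unique positive radial $H^1(\mathbb R^2)$ solution of $\Delta Q-Q+Q^3=0$, and let $M=\int Q^2$. The function $Q$ is smooth and radially decreasing, and it decays exponentially together with its gradient. The sharp Gagliardo–Nirenberg inequality states that

$$
\|F\|_{L^4}^4\le \frac2M\,\|\nabla F\|_{L^2}^2\,\|F\|_{L^2}^2, \tag{7}
$$

with equality exactly for multiples of translates and dilates of $Q$ [14], [15]. We also use the compactness of optimizing sequences [16]. If real functions satisfy $\|F_i\|_{L^2}\to1$, $\|\nabla F_i\|_{L^2}\to b>0$ and $\|F_i\|_{L^4}^4\to2b^2/M$, then after translations and sign changes $F_i\to bQ(b\,\cdot)/\sqrt M$ in $L^2$.

Define

$$
\mathcal J(F)=\sqrt2\,\|F\|_{L^4}^2-a\|\nabla F\|_{L^2}^2,\qquad b=\frac1{a\sqrt M},\qquad \Phi=\frac{b\,Q(b\,\cdot)}{\sqrt M}. \tag{8}
$$

For unit $F$, (7) gives $\mathcal J(F)\le \mathcal J(\Phi)-a(\|\nabla F\|_{L^2}-b)^2$. We therefore have the following stability property:

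$$
\sup_i\|F_i\|_{H^1}<\infty,\quad \|F_i\|_{L^2}\to1,\quad \liminf_i\mathcal J(F_i)\ge\mathcal J(\Phi)
\ \Longrightarrow\ \inf_{z,\pm}\|F_i\pm\Phi(\cdot-z)\|_{L^2}\to0. \tag{9}
$$

## III. Localization of the Ensemble Mean

We write "w.h.p." for "with probability tending to one". The constants $c,C>0$ depend only on $K$ unless a subscript indicates otherwise.

**Theorem 1 (Shape of the ensemble mean).** *Consider the network of Definition 1 under (3), and let*

$$
\ell=\frac{a\sqrt M\,d}{\pi\sqrt{N\log(N/d^2)}} .
$$

*There is a random point $z$ of the torus such that the vector with entries $\phi_k=Q(|u_k-z|/\ell)/\sqrt{MN\ell^2}$ satisfies*

$$
\|\mathbf v-\boldsymbol\phi\|_2\to0,\qquad \sqrt{N\ell^2}\,\max_k|v_k-\phi_k|\to0 \tag{10}
$$

*in probability. Moreover, w.h.p.,*

$$
1-\frac{|\lambda_j|}{\lambda_1}\ge\frac{c}{d\,\log^3(N/d^2)}\qquad\text{for all }j\ge2. \tag{11}
$$

Since $\rho\ll\ell\ll1$, the mean spreads over many hops but occupies a vanishing part of the field. The two terms of $\mathcal J$ explain its width. A narrow profile can exploit a larger fluctuation of the sensor density, which is the first term, but it loses more to diffusion, which is the second.

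### A. The Rescaled Network

We choose units in which $\ell$ is of order one. Put $n=d/\pi$, $\Lambda_0=\log(N/n^2)$ and $L=\lceil\Lambda_0^2\rceil$. Let $R$ be the least multiple of $L$ that is at least $\sqrt{N\Lambda_0}/n$, and dilate the torus to side $R$. The range becomes $r=R\rho$ and the intensity becomes $\nu=N/R^2$. With $\Lambda=nr^2$ and $\mathfrak l=\log N$, for large $N$,

$$
\Lambda\sim\log\frac N{d^2}\to\infty,\quad \nu=\frac{\Lambda}{r^4},\quad R^2=e^{(1+o(1))\Lambda},\quad N^{-1/4}\le r\le\mathfrak l^{-49},\quad bR\ell\to1. \tag{12}
$$

Let $m=\nu^{-1}\sum_i\delta_{u_i}$, $\zeta=r^{-2}(m-dx)$ and $K_r=r^{-2}K(\cdot/r)$. For functions on the nodes, $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ now refer to $m$, while $\|\cdot\|_{L^q}$ refers to Lebesgue measure. Define

$$
Tf(x)=\int K_r(x-y)f(y)\,m(dy),\qquad H=r^{-2}(T-I). \tag{13}
$$

On the nodes, $T=(\mathbf S+K(0)\mathbf I)/n$. Hence the top unit eigenvector of $H$ is $f^\star=\sqrt\nu\,\mathbf v$. Let $E_1\ge E_2$ be the two largest eigenvalues of $H$. Smoothness is measured by

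$$
[f]_q^q=r^{-q}\iint K_r(x-y)|f(x)-f(y)|^q\,m(dx)m(dy),
$$

and we set $\mathcal E(f)=\frac12[f]_2^2$ and $\|f\|_*=\|f\|_1+[f]_1$. The translate of a function $F$ to the point $z$ is $F_z$. For $\Phi_z$ we use the torus distance to $z$.

Four kinds of squares are used.

- A *level-$j$ square* is a dyadic square of side $2^{-j}$, and $f_j$ denotes the $m$-average of $f$ on these squares. The squares of the level $j_*$ with $r/8<2^{-j_*}\le r/4$ are called *cells*.
- A *tile* is a dyadic square of side $\tau r$, where $r^{1/4}\le\tau<2r^{1/4}$. The step function of $m$-averages of $f$ on tiles is $\bar f$.
- A *block* is an open square of side $2L$ centered on the grid $L\mathbb Z^2$.
- A *window* is a square of side $6L$ centered on the same grid. Since $R/L\to\infty$, we may view it as a subset of $\mathbb R^2$.

Let $\mathcal A$ be the event that $|m(B)-|B||\le\tau|B|$ for every tile $B$.

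**Lemma 1 (Regular placement).** *We have $\mathbb P(\mathcal A^c)\le N^{-20}$. On $\mathcal A$ the graph is connected and the following hold.*

1. *If $|\varphi|\le1$ on the disc of radius $r$ about $x$, and $\varphi$ oscillates by at most $\beta$ on the part of each tile in that disc, then $\int K_r(x-y)\varphi(y)(m(dy)-dy)=O(\tau+\beta)$. In particular $T1=1+O(\tau)$.*
2. *$\|f-f_j\|_q\le C2^{-j}[f]_q$ for $q\in\{1,2\}$ and $0\le j\le j_*$.*
3. *For every $g$ supported in a window there is $F\in H^1(\mathbb R^2)$ with $\|F\|_{L^2}\le\|\bar g\|_{L^2}$ and*
$$
\|g-\bar g\|_2^2+\|F-\bar g\|_{L^2}^2\le Cr\,\mathcal E(g),\qquad a\|\nabla F\|_{L^2}^2\le(1+o(1))\,\mathcal E(g).
$$
*Conversely, for fixed $F\in C_c^\infty(\mathbb R^2)$, $\mathcal E(F_z)\to a\|\nabla F\|^2_{L^2}$ uniformly in $z$.*
4. *Every eigenvalue of $T$ is at least $-1+c$.*

*Proof.* See Appendix A.

### B. Convergence to the Soliton

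The fluctuation $\zeta$ is too rough to be treated directly as a potential. We first remove its part below a small scale $\eta$. The number $\eta$ is fixed as $N\to\infty$ and is sent to zero afterwards. Define

$$
G=r^2\sum_{t\ge1}(1+r^2\eta^{-2})^{-t}K_r^{*t},\qquad Y=G*\zeta,\qquad V=\eta^{-2}Y,\qquad w=e^Y. \tag{14}
$$

**Lemma 2 (Small scales).** *There is a deterministic $\gamma=\gamma(N,\eta)$ such that, with $W$ defined on the nodes by $Hw=(\gamma+V+W)w$, the following hold w.h.p. First, $|Y|\le C\eta^{1/4}$. Second, $Y$ oscillates by at most $C\eta^{1/4}2^{-2j/3}$ on each square of level $j\le j_*$. Third, for all $\psi$,*

$$
\Big|\int Ww^2\psi\,dm\Big|\le C\eta^{1/2}\|\psi\|_* . \tag{15}
$$

*Proof.* See Appendix B.

Write $\delta g=g(y)-g(x)$ and
$$
\mathcal E_w(g,\psi)=\frac1{2r^2}\iint K_r(x-y)w(x)w(y)\,\delta g\,\delta\psi\,m(dx)m(dy).
$$
The symmetry of $K$ gives the identity

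$$
\langle w\psi,(H-\gamma)wg\rangle=\int(V+W)w^2g\psi\,dm-\mathcal E_w(g,\psi). \tag{16}
$$

By Cauchy–Schwarz, $[g^2]_1\le C\|g\|_2[g]_2$ on $\mathcal A$. Lemma 2 therefore yields

$$
\langle wg,(H-\gamma)wg\rangle=\int Vw^2g^2\,dm-\mathcal E(g)+O(\eta^{1/4})\big(\|g\|_2^2+\mathcal E(g)\big). \tag{17}
$$

Up to small errors, the small scales only shift the spectrum by $\gamma$. The next lemma describes the extremes of the remaining potential $V$.

**Lemma 3 (Large scales).** *Fix $\eta$ and $F\in C_c^\infty(\mathbb R^2)$. The following hold w.h.p.*

1. *On every window there is a function $V'$, constant on tiles, with $|V-V'|\le\eta$ and $\|V'\|_{L^2}\le\sqrt2+\eta$.*
2. *For some $z$, $\int VF_z^2\,dx\ge\sqrt2\|F\|_{L^4}^2-C_F\eta$.*

*Proof.* See Appendix C.

Many regions come close to these extremes, and the Perron vector could in principle be shared among them. The next lemma excludes this. Call $f$ a *near-maximizer* if $f\ge0$, $\|f\|_2=1$ and $\langle f,Hf\rangle\ge E_1-L^{-2}$.

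**Lemma 4 (A single region).** *W.h.p., for every near-maximizer $f$ there is a unit $\tilde f\ge0$, supported in a window, with $\|f-\tilde f\|_2\le C\Lambda^{-1/4}$ and $\langle\tilde f,H\tilde f\rangle\ge E_1-CL^{-2}$.*

*Proof.* See Appendix D.

The last two lemmas identify the profile, first in mean square and then uniformly.

**Lemma 5 (Mean square shape).** *The supremum of $\inf_z\|f-\Phi_z\|_2$ over all near-maximizers $f$ tends to zero in probability.*

**Lemma 6 (Uniform shape).** *If $\|f^\star-\Phi_z\|_2\to0$ in probability for a random $z$, then $\|f^\star-\Phi_z\|_\infty\to0$ in probability.*

*Proofs.* See Appendix E.

*Proof of Theorem 1.* The vector $f^\star$ is a near-maximizer, so Lemmas 5 and 6 apply to it. By (12), $bR\ell\to1$ and $\nu M/b^2\sim MN\ell^2$. Dilating $Q$ by a factor $1+o(1)$ changes it by $o(1)$ in both norms. Undoing the rescaling gives (10).

Next suppose that $E_2\ge E_1-L^{-2}$. A corresponding eigenvector $f$ is orthogonal to $f^\star>0$, so it takes both signs. Since $T$ has nonnegative entries, $Tf_\pm\ge\pm Tf$, and thus $\langle f_\pm,Hf_\pm\rangle\ge E_2\|f_\pm\|_2^2$. Hence $g_\pm=f_\pm/\|f_\pm\|_2$ are near-maximizers with disjoint supports. The function $g=(g_++g_-)/\sqrt2$ is also a near-maximizer, because $\langle g_+,Hg_-\rangle\ge0$.

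By Lemma 5, $g$ exceeds $0.8\,\Phi(0)$ on a set of $m$-measure at least $c$. On that set one of $g_\pm$ exceeds $1.1\,\Phi(0)$, which Lemma 5 allows only on a set of measure $o(1)$. This contradiction shows that w.h.p. $E_1-E_2>L^{-2}$.

Since $\lambda_1\sim n$, we get $1-\lambda_2/\lambda_1\ge cr^2L^{-2}\ge c/(d\Lambda^3)$. Lemma 1(4) handles the negative eigenvalues, and (11) follows. ∎

## IV. Optimal Mean Estimation

Let $\mathbf x$ be Gaussian and satisfy (4) with $p_1>0$. The minimax error at node $k$ is

$$
e_k^{\rm opt}=\inf_{\theta}\ \sup_{\mu\in\mathbb R}\ \mathbb E\big(\theta(\mathbf x)-\mu v_k\big)^2 .
$$

The infimum is over all measurable estimators. They may be nonlinear, and may use the whole realization, the graph and the PSD.

**Theorem 2 (Exact error at the worst node).** *Consider the network of Definition 1 under (3), and let*

$$
C_K=\left(\frac{\pi\,Q(0)}{aM}\right)^2 .
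$$

*The following hold, with $o(1)$ tending to zero in probability over the network.*

1. *For Gaussian WSS signals with $p_1>0$,*
$$
\max_ke_k^{\rm opt}=(C_K+o(1))\,p_1\frac{\log(N/d^2)}{d^2}. \tag{18}
$$
2. *For any WSS signal with $p_1>0$ and $\max_jp_j=O(p_1)$, the worst-node error $\max_ke_k$ of the graph shift average is also given by (18). This remains true if $\mathbf S$ is multiplied by any positive factor that leaves $\lambda_1\ge1$.*

*Proof.* The coefficient $\mathbf v^{\mathsf T}\mathbf x$ is normal with mean $\mu$ and variance $p_1$. The other frequency coefficients are independent of it, and their law does not involve $\mu$. The minimax risk for a normal mean equals the variance [17, Ch. 5], so $e_k^{\rm opt}=p_1v_k^2$. On $\mathcal A$ the tile containing $z$ contains a node, so (10) gives
$$
\max_kv_k^2=(1+o(1))\frac{Q(0)^2}{MN\ell^2}.
$$
This is (18).

For the second part, put $x=|\lambda_j|/\lambda_1$. The sequence $\lambda_1^t$ is nondecreasing and $x^t$ is nonincreasing. Chebyshev's sum inequality gives

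$$
\frac{|\sum_{t<N'}\lambda_j^t|}{\sum_{t<N'}\lambda_1^t}\le\frac1{N'}\sum_{t<N'}x^t\le\frac1{N'(1-x)} .
$$

W.h.p. $N'\ge N/2$. By (11), the sum over $j\ge2$ in (6) is then $O(p_1d^2\Lambda^6/N^2)$. Its ratio to $p_1\Lambda/d^2$ is $O(\Lambda^5(d^2/N)^2)$, which tends to zero. ∎

The standard random geometric graph is a special case. Its adjacency matrix is $\pi\mathbf S$ with $\kappa=1/\pi$, for which $a=1/8$.

**Corollary 1 (Unweighted networks).** *Under (3), Theorem 2 holds for the unweighted Poisson random geometric graph on the torus with $C_K=(8\pi Q(0)/M)^2$.*

The standard numerical values $Q(0)\approx2.206$ and $M\approx11.70$ give $C_K\approx22.5$.

These results do not contradict the best-node bound of [1]. They show that the nodes which enjoy it see almost none of the mean.

**Corollary 2 (Nodes with the classical rate).** *In the setting of Theorem 2(1), fix $A>0$. The nodes with $e_k^{\rm opt}\le Ap_1/N$ carry a fraction of $\|\mathbf v\|_2^2$ that tends to zero in probability.*

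*Proof.* At these nodes $f^\star\le s:=\sqrt A/R$, and $s\to0$. The fraction is therefore at most $2\|f^\star-\Phi_z\|_2^2+2\int\min(\Phi_z,s)^2dm$. The first term tends to zero by Lemma 5. The second tends to zero on $\mathcal A$ because $\Phi$ decays exponentially. ∎

**Remark 1 (Choice of shift).** The normalized adjacency has Perron entries proportional to the square roots of the weighted degrees. On the same networks these entries are $(1+o(1))N^{-1/2}$, by Lemma 1(1). Dividing by degrees that agree to within a factor $1+o(1)$ thus changes the signal model enough to move the optimal worst-node error from (18) to $(1+o(1))p_1/N$.

## V. Conclusions

For Poisson sensor networks on the two-dimensional torus with $(\log N)^{100}\le d=o(\sqrt N)$, the rate $1/N$ of the graph law of large numbers cannot be extended to all nodes by any estimator. The optimal worst-node error is asymptotically $C_Kp_1\log(N/d^2)/d^2$. The graph shift average already attains it when the PSD is $O(p_1)$.

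The results are asymptotic, and we make no claim about networks of the sizes simulated in [1]. The exponent $100$ has not been optimized. Fields with boundary and other dimensions are not covered.

## Appendix A. Regular Placement: Proof of Lemma 1

A tile contains $\Lambda\tau^2/r^2$ nodes on average. A relative deviation of $\tau$ has probability at most $2\exp(-c\Lambda\tau^4/r^2)\le2e^{-c/r}$. There are at most $N$ tiles, which gives the bound on $\mathbb P(\mathcal A^c)$. If two cells $B,B'$ coincide or share a side, then $K_r(x-y)\ge cr^{-2}$ on $B\times B'$. This gives connectedness.

(1) The tiles that cross the circle $|y-x|=r$ have total area $O(\tau r^2)$. On every other tile in the disc, the integrand oscillates by $O((\tau+\beta)r^{-2})$. Summing over tiles gives the claim.

(2) Let $f_B$ be the $m$-average of $f$ on a cell $B$. Jensen's inequality gives
$$
\|f-f_{j_*}\|_q^q+r^2\sum_{B\sim B'}|f_B-f_{B'}|^q\le Cr^q[f]_q^q,
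$$
where the sum is over cells that share a side. The $\ell^q$ Poincaré inequality on a $k\times k$ grid has constant $Ck$. Apply it in each level-$j$ square, with $k=2^{j_*-j}$. It shows that $f$ is within $C2^{-j}[f]_q$ of a function that is constant on those squares. Replacing this function by $f_j$ costs at most a factor of two.

(3) Tiles refine cells, so $\|g-\bar g\|_2\le Cr[g]_2$ by (2). Let $K^-(u)=\inf_{|u'-u|\le3\tau}K(u')$. Jensen's inequality on pairs of tiles, followed by Plancherel's theorem on $\mathbb R^2$, gives
$$
\mathcal E(g)\ge(1-\tau)^2\int\sigma(\omega)\,|\widehat{\bar g}(\omega)|^2d\omega,\qquad \sigma(\omega)=r^{-2}\int K^-(u)\big(1-\cos(r\omega\cdot u)\big)du,
$$
with the unitary Fourier transform. Uniformly for $|\omega|\le r^{-1/2}$ we have $\sigma(\omega)=(a+o(1))|\omega|^2$. Elsewhere $\sigma(\omega)\ge c\min(|\omega|^2,r^{-2})\ge c/r$. Take $F$ to be the projection of $\bar g$ onto the frequencies $|\omega|\le r^{-1/2}$.

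For the converse, apply (1) to $\varphi(y)=r^{-2}(F_z(y)-F_z(x))^2$. The inner integral in $[F_z]_2^2$ is then $2a|\nabla F_z(x)|^2+o(1)$, and it vanishes outside a bounded set. Integrate over $x$ tile by tile.

(4) We have
$$
\langle f,Tf\rangle+\int f^2\,T1\,dm=\frac12\iint K_r(x-y)(f(x)+f(y))^2m(dx)m(dy).
$$
The pairs that lie in a common cell contribute at least $c\|f\|_2^2$. Now use $T1=1+O(\tau)$. ∎

## Appendix B. Small Scales: Proof of Lemma 2

We use two tail bounds, valid for $t\ge2$. Each atom of $\zeta$ has weight $r^2/\Lambda$. Bernstein's inequality gives, with probability at least $1-2e^{-t}$,

$$
|\zeta(\varphi)|\le C\big[(t/\Lambda)^{1/2}\|\varphi\|_{L^2}+(t/\Lambda)r^2\|\varphi\|_\infty\big]. \tag{19}
$$

For a kernel $h(y,z)$, let $h_*$ be the largest $L^2$ norm of $h$ in one variable with the other held fixed. With probability at least $1-e^{-t}$,

$$
\Big|\iint_{y\ne z}h\,d\zeta\,d\zeta\Big|\le C\big[(t/\Lambda)\|h\|_{L^2}+(t/\Lambda)^{3/2}r^2h_*+(t/\Lambda)^2r^4\|h\|_\infty\big]. \tag{20}
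$$

Indeed, by [18, Thm. 2.3(i)], the double Wiener–Itô integral of $h$ for a Poisson process of intensity $\nu$ has $L^t(\mathbb P)$ norm at most $C(t\nu\|h\|_{L^2}+t^{3/2}\nu^{1/2}h_*+t^2\|h\|_\infty)$. Multiplying by $r^4/\Lambda^2$ and applying Markov's inequality gives (20).

**Step 1: the kernel $G$.** By (14), $G\ge0$, $\int G=\eta^2$, and

$$
\eta^{-2}G=K_r+r^{-2}(K_r*G-G). \tag{21}
$$

We have $1-\hat K(\omega)\ge c\min(|\omega|^2,1)$. Writing $K$ as a signed mixture of indicators of discs shows that $|\hat K(\omega)|\le C(1+|\omega|)^{-3/2}$. Hence
$$
|\hat G(\omega)|\le\frac C{\eta^{-2}+|\omega|^2}\quad(|\omega|\le1/r),\qquad |\hat G(\omega)|\le \frac{Cr^2}{(r|\omega|)^{3/2}}\quad(|\omega|>1/r).
$$
Since $R\ge1$, the normalized sums over torus frequencies below are bounded by constant multiples of the corresponding integrals. Plancherel's theorem gives $\|G\|_{L^2}\le C\eta$ and, for $|e|\le3s$,

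$$
\|G(\cdot+e)-G\|_{L^2}^2\le\begin{cases}C\,\mathfrak l\,rs,& s\le r,\\ C\eta^{1/2}s^{3/2},& s\ge r/8.\end{cases} \tag{22}
$$

Here the frequencies above $1/r$ contribute $O(r\min(r,s))$. For the others, bound $\min(s^2|\omega|^2,1)$ by $(s|\omega|)^2$ in the first case and by $(s|\omega|)^{3/2}$ in the second.

By (21), $G\le r^2K_r+K_r*G$. Fourier inversion of the last term gives $\|G\|_\infty\le C\mathfrak l$. For $|u|\le1$ let $G_u=(G(\cdot+ru)-G)/r$, and let $\Gamma_u$ be its autocorrelation. Then $|\hat G_u(\omega)|\le C/(\eta^{-1}+|\omega|)$. Using the Hausdorff–Young inequality for the last bound,

$$
\|G_u\|_{L^2}\le C\mathfrak l^{1/2},\qquad\|G_u\|_\infty\le C\mathfrak l/r,\qquad\|\Gamma_u\|_{L^4}\le C\eta^{1/2}. \tag{23}
$$

**Step 2: increments of $Y$.** W.h.p., for $s\in\{\tau r,r\}$,

$$
|Y(x)-Y(y)|\le C\mathfrak l\sqrt{rs}\qquad\text{whenever }|x-y|\le2s. \tag{24}
$$

For points of a grid of mesh $N^{-5}$ at distance at most $3s$, this follows from (19) and (22) with $t=100\,\mathfrak l$.

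To pass to all points, note that w.h.p. no annulus of radii $r\pm2N^{-5}$ about a grid point contains ten nodes. Moving $x$ to the nearest grid point then changes $K_r*\zeta(x)$ by $O(1)$. It changes $K_r*Y(x)$ by at most $CN^{-5}\|Y\|_\infty/r$, and crudely $\|Y\|_\infty\le N^2$ on $\mathcal A$. By (21), $Y(x)$ changes by $O(r^2)$, which proves (24).

Now apply (19) with $t=2(\Lambda+j)$ to the difference of $Y$ between the center of each level-$j$ square and the center of its parent, for $1\le j\le j_*$. Apply it also to the values of $Y$ at the centers of level $0$. The total failure probability is at most $2R^2\sum_j4^je^{-2\Lambda-2j}=o(1)$.

The values at level $0$ are $O(\eta)$. The differences at level $j$ are $O((1+j)^{1/2}\eta^{1/4}2^{-3j/4})$. Summing over levels, and using (24) inside cells, proves the first two assertions of the lemma.

**Step 3: expansion of $Hw/w$.** Insert $m=dy+r^2\zeta$ in
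$$
\frac{Hw(x)}{w(x)}=r^{-2}\Big(\int K_r(x-y)e^{\delta Y}m(dy)-1\Big)
$$
and expand the exponential to second order. By (21), the terms linear in $\zeta$ add up to $V$. By (24), the cubic remainder is $O(r\mathfrak l^3)$. By (24) and Lemma 1(1), replacing $m(dy)$ with $dy$ in the second-order term costs $O(\tau^{1/2}\mathfrak l^2)$. Both errors tend to zero by (12). Thus, uniformly,
$$
Hw/w=V+P+o(1),\qquad P=P'+P'',
$$
where
$$
P'(x)=\int K_r(x-y)\,\delta Y\,\zeta(dy),\qquad P''(x)=\frac12\int K(u)\big(G_u*\zeta(x)\big)^2du .
$$

**Step 4: averages of $P$.** The functions $P'$ and $P''$ are quadratic forms in $\zeta$, with kernels
$$
h'_x(y,z)=K_r(x-y)\big(G(y-z)-G(x-z)\big),\qquad h''_x(y,z)=\frac12\int K(u)G_u(x-y)G_u(x-z)\,du .
$$
Let $h$ be one of these kernels, an average of them over $x$, or a difference of two. By (22) and (23), $\|h\|_\infty\le C\mathfrak l^2/r^2$. Both $h_*$ and the $L^2$ norm of $y\mapsto h(y,y)$ are at most $C\mathfrak l^2/r$.

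The diagonal contributes $\Lambda^{-1}\int h(y,y)(dy+r^2\zeta(dy))$ to the quadratic form. So for $2\le t\le100\,\mathfrak l$, (19) and (20) give, with probability at least $1-3e^{-t}$,

$$
\iint h\,d\zeta\,d\zeta=\frac1\Lambda\int h(y,y)\,dy+O\Big(\frac t\Lambda\|h\|_{L^2}+r\mathfrak l^4\Big). \tag{25}
$$

Define $\gamma=\Lambda^{-1}\int(h'_x+h''_x)(y,y)\,dy$. It does not depend on $x$, and it is $O(\mathfrak l)$. Then $W=P-\gamma+o(1)$.

We claim that w.h.p. $|P|\le C\mathfrak l^2$ and that $P$ oscillates by $O(\tau^{1/2}\mathfrak l^2)$ on tiles. For $P''$ this follows from (24). For $P'$, let $|x-x'|\le2\tau r$. Then $\|K_r(x-\cdot)-K_r(x'-\cdot)\|_{L^2}\le C\tau^{1/2}/r$, so (22) gives
$$
\|h'_x\|_{L^2}\le C\mathfrak l^{1/2},\qquad \|h'_x-h'_{x'}\|_{L^2}\le C(\tau\mathfrak l)^{1/2}.
$$
Apply (25) with $t=100\,\mathfrak l$ on the grid of Step 2. Moving $x$ to the grid changes $P'$ by $O(r\mathfrak l+\tau)$. This uses the annulus bound, (24), the $O(r^2)$ change in $Y(x)$, and $|K_r*\zeta|\le C\tau/r^2$. The claim follows. In particular, on every square of level $j\le j_*$, the $m$-average and the Lebesgue average of $P$ differ by $o(1)$.

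Let $B$ be such a square, of side $s=2^{-j}$, and let $h'_B,h''_B$ be the Lebesgue averages of the kernels over $x\in B$. By Minkowski's inequality, Cauchy–Schwarz and (23),
$$
\|h_B''\|_{L^2}^2\le\sup_{|u|\le1}\frac1{|B|^2}\iint_{B\times B}\Gamma_u(x-x')^2dx\,dx'\le\frac{C\eta}s .
$$
Also $\|h'_B(y,\cdot)\|_{L^2}\le Cr\mathfrak l^{1/2}/s^2$, and this vanishes for $y$ outside a set of area $Cs^2$. Therefore $\|h'_B\|_{L^2}\le Cr\mathfrak l^{1/2}/s\le C(\eta/s)^{1/2}$ for large $N$. Use (25) with $t=2(\Lambda+j)$ and the union bound of Step 2. W.h.p.,

$$
\|W\|_\infty\le C\mathfrak l^2,\qquad\|W_j\|_\infty\le C(1+j)(\eta2^j)^{1/2}\quad(0\le j\le j_*). \tag{26}
$$

**Step 5: summation over scales.** Put $\Psi^j=(w^2)_j\psi_j$. The oscillation bound for $Y$ and Lemma 1(2) give $\|w^2\psi-\Psi^j\|_1\le C2^{-2j/3}\|\psi\|_*$. Since $\Psi^j$ is constant on level-$j$ squares,
$$
\int Ww^2\psi\,dm=\int W_0\Psi^0dm+\sum_{j<j_*}\int W_{j+1}(\Psi^{j+1}-\Psi^j)\,dm+\int W(w^2\psi-\Psi^{j_*})\,dm .
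$$
By (26), the absolute value is at most $C\big(\eta^{1/2}\sum_j(1+j)2^{-j/6}+\mathfrak l^2r^{2/3}\big)\|\psi\|_*$. This proves (15). ∎

## Appendix C. Large Scales: Proof of Lemma 3

Suppose that $\|\varphi\|_\infty$ and $\|\varphi\|_{L^2}$ stay bounded. For fixed real $t$, the Laplace functional of the Poisson process gives

$$
\frac1\Lambda\log\mathbb E\,e^{\Lambda t\zeta(\varphi)}=r^{-4}\int\big(e^{tr^2\varphi}-1-tr^2\varphi\big)dx=\frac{t^2}2\|\varphi\|_{L^2}^2+o(1). \tag{27}
$$

(1) By Lemma 2, there is a level $k=k(\eta)$ such that w.h.p. $V$ is within $\eta/2$ of its Lebesgue average $U$ on level-$k$ squares. Fix an integer $q\ge12\cdot4^k/\eta^2$.

Take $q$ such squares in one window, and a function $\theta$ of unit $L^2$ norm that is supported on them and constant on each. Then $\int U\theta\,dx=\zeta(\eta^{-2}G*\theta)$. Since $\eta^{-2}G$ is a probability density, this test function has $L^2$ norm at most $1$ and supremum at most $2^k$. By (27),
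$$
\mathbb P\Big(\int U\theta\,dx>x\Big)\le e^{-\Lambda(x^2/2-o(1))}\qquad\text{for fixed }x>0.
$$

There are $R^2L^{O_\eta(1)}=e^{(1+o(1))\Lambda}$ choices of the squares. Take $x=\sqrt2+\eta/2$, and let $\theta$ range over a sufficiently fine fixed net of the unit sphere. A union bound shows that w.h.p. $U$ has $L^2$ norm at most $\sqrt2+\eta<\sqrt3$ on every such set of squares.

In a given window, let $V'$ equal $U$ on the $q$ squares where $|U|$ is largest, and zero elsewhere. On the remaining squares $q4^{-k}U^2\le3$, so $|U|\le\eta/2$. This proves (1).

(2) We may assume $F\ne0$. Choose at least $c_FR^2$ integer points $z$ for which the functions $F_z$ have disjoint supports. The variables $\zeta(F_z^2)$ are independent. By (27) and the Gärtner–Ellis theorem [19], each exceeds $(\sqrt2-\eta)\|F^2\|_{L^2}$ with probability $\exp(-\Lambda((\sqrt2-\eta)^2/2+o(1)))$. Since $R^2=e^{(1+o(1))\Lambda}$, w.h.p. one of them does.

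By (21), $|\eta^{-2}\hat G(\omega)-1|\le C\eta^2|\omega|^2$. Hence $\|\eta^{-2}G*F^2-F^2\|_{L^2}\le C_F\eta^2$. By (19) with $t=2\Lambda$, w.h.p. $|\int VF_z^2dx-\zeta(F_z^2)|\le C_F\eta^2$ at all the chosen points. ∎

## Appendix D. A Single Region: Proof of Lemma 4

For a block $\Omega$, let $X(\Omega)$ be the top eigenvalue of $H$ restricted to the nodes in $\Omega$. Set $X(\Omega)=-r^{-2}$ if there are none. These variables have a common law, and they are independent for disjoint blocks. Put $\varepsilon=\Lambda^{1/2}L^{-2}$.

**Step 1: anticoncentration.** We prove a bound in the spirit of Wegner's estimate [20]. For every real $x$,

$$
\mathbb P(x\le X\le x+\varepsilon)\le C\Lambda^{-1/2}\big(\mathbb P(X\ge x)+e^{-3\Lambda}\big). \tag{28}
$$

Work first on $\mathcal A$. Let $f\ge0$ be a top unit eigenvector in $\Omega$, extended by zero. Put $\theta=\langle f,Tf\rangle=1+r^2X$, and $\beta(y)=Tf(y)$ for $y\in\Omega$. Testing with the indicator of $\Omega$ and using $T1=1+O(\tau)$ gives $\theta=1+O(\tau)$. Hence
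$$
r^2\mathcal E(f)=\int f^2\,T1\,dm-\theta\le C\tau.
$$

Apply Lemma 1(2) at a level of side $s\asymp r\tau^{-1/4}$. Since $f_j^2\le C/s^2$, the integral of $f^2$ over any disc of radius $r$ is at most $C(r^2/s^2+s^2\tau/r^2)\le C\tau^{1/2}$. By Cauchy–Schwarz and (12),

$$
r^2\beta(y)^2\le C\tau^{1/2}\le\varepsilon . \tag{29}
$$

For $y$ in a cell $B\subset\Omega$ we have $\beta(y)\ge cr^{-2}\int_Bf\,dm$. We also have $\theta\le Cr^{-2}\sum_B(\int_Bf\,dm)^2$. Together these give $\int_\Omega\beta^2dy\ge c$.

Now insert a node at $y\in\Omega$, and call the new eigenvalue $X^+$. Always $X^+\ge X$. Compress $T$ to the span of $f$ and the new node. The resulting $2\times2$ matrix has diagonal entries $\theta$ and $K(0)/n$, and off-diagonal entry $\beta(y)/\sqrt\nu\le1$. Its top eigenvalue is at least $\theta+c\beta(y)^2/\nu$. Thus $X^+-X\ge cr^2\beta(y)^2/\Lambda$. For $y$ uniform in $\Omega$, (29) then gives

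$$
\mathbb E_y\min(X^+-X,\varepsilon)\ge\frac{cr^2}{\Lambda L^2}\qquad\text{on }\mathcal A. \tag{30}
$$

Let $\varphi$ increase linearly from $0$ at $x$ to $1$ at $x+2\varepsilon$, and be constant elsewhere. Let $Z$ be the number of nodes in $\Omega$, with mean $\bar Z=4L^2\nu$. The Mecke equation [21] gives
$$
\mathbb E[\varphi(X^+)-\varphi(X)]=\mathbb E[\varphi(X)(Z/\bar Z-1)] .
$$
By (30), the left side is at least
$$
\frac{cr^2}{\varepsilon\Lambda L^2}\,\mathbb P\big(\mathcal A\cap\{x\le X\le x+\varepsilon\}\big).
$$

The event $Z/\bar Z-1>C(\Lambda/\bar Z)^{1/2}$ has probability at most $e^{-6\Lambda}$. By Cauchy–Schwarz it contributes at most $\bar Z^{-1/2}e^{-3\Lambda}$ to the right side. Since $(\Lambda/\bar Z)^{1/2}=r^2/(2L)$, the right side is at most $C(r^2/L)(\mathbb P(X\ge x)+e^{-3\Lambda})$. Finally $\varepsilon\Lambda L\le C\Lambda^{-1/2}$, and $\mathbb P(\mathcal A^c)\le N^{-20}$ is absorbed in the term $e^{-3\Lambda}$. This proves (28).

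**Step 2: no ties.** There are $k=(R/L)^2=e^{(1+o(1))\Lambda}$ blocks. Put $\alpha=\Lambda^{1/8}/k$, and choose $x_0$ with $\mathbb P(X>x_0)\le\alpha\le\mathbb P(X\ge x_0)$. By (28), for large $N$,
$$
\mathbb P(X\ge x_0)\le2\alpha,\qquad \mathbb P(X>x_0+\varepsilon)\ge\alpha/2.
$$
At least $k/9$ blocks are pairwise disjoint. So w.h.p. a maximizing block $\Omega^\star$ has $X(\Omega^\star)>x_0+\varepsilon$.

By independence and (28), the expected number of disjoint pairs with $x_0\le X(\Omega')\le X(\Omega)\le X(\Omega')+\varepsilon$ is at most $Ck^2\alpha^2\Lambda^{-1/2}=C\Lambda^{-1/4}$. Hence w.h.p. every block disjoint from $\Omega^\star$ satisfies
$$
X(\Omega)\le X(\Omega^\star)-\varepsilon\le E_1-\varepsilon.
$$

**Step 3: cutting off.** Let $\chi_i\ge0$ be $(C/L)$-Lipschitz functions with boundedly overlapping supports and $\sum_i\chi_i^2=1$. Since $1-\sum_i\chi_i(x)\chi_i(y)=\frac12\sum_i(\delta\chi_i)^2$, we have on $\mathcal A$ the IMS localization inequality [22]

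$$
\sum_i\langle\chi_if,(E_1-H)\chi_if\rangle\le\langle f,(E_1-H)f\rangle+CL^{-2}\|f\|_2^2 . \tag{31}
$$

All terms on the left are nonnegative. For a near-maximizer, the right side is at most $CL^{-2}$.

First use one function supported in each block, built from products of cosines. By Step 2, the blocks disjoint from $\Omega^\star$ have total mass $\sum\|\chi_if\|_2^2\le CL^{-2}/\varepsilon=C\Lambda^{-1/2}$. This bounds the mass of $f$ outside the square of side $4L$ concentric with $\Omega^\star$.

Then use (31) with two functions, of which $\chi_1$ equals one on that square and vanishes outside the concentric window. The function $\tilde f=\chi_1f/\|\chi_1f\|_2$ has the required properties. ∎

## Appendix E. The Profile: Proof of Lemmas 5 and 6

*Proof of Lemma 5.* Write $o_\eta(1)$ for deterministic quantities that tend to zero with $\eta$. All statements hold w.h.p. for each fixed small $\eta$.

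Take a unit $F\in C_c^\infty(\mathbb R^2)$, and use $g=F_z$ in (17), with $z$ from Lemma 3(2). By Lemma 3(1), $\int|V|F_z^2\,dm\le C_F$, so removing the factor $w^2$ costs at most $C_F\eta^{1/4}$. Replacing $dm$ with $dx$ costs $o(1)$, because $V$ is bounded and has oscillation $o(1)$ on tiles. With Lemma 1(3) we obtain $E_1-\gamma\ge\mathcal J(F)-C_F\eta^{1/4}$. Letting $F$ approach $\Phi$ in $H^1$ slowly as $\eta\to0$ gives

$$
E_1-\gamma\ge\mathcal J(\Phi)-o_\eta(1). \tag{32}
$$

Now let $f$ be any near-maximizer. Take $\tilde f$ from Lemma 4, put $g=\tilde f/w$, and take $F$ from Lemma 1(3). The function $V'$ of Lemma 3(1) is constant on tiles and bounded by $C_\eta$. Therefore
$$
\int|V'|g^2dm\le\int|V'|F^2dx+o(1)(1+\mathcal E(g))\le(\sqrt2+\eta)\|F\|_{L^4}^2+o(1)(1+\mathcal E(g)).
$$
Combining this with (17), (32) and Lemma 4 gives

$$
\mathcal J(\Phi)-o_\eta(1)\le(\sqrt2+o_\eta(1))\|F\|_{L^4}^2-(1-o_\eta(1))\,\mathcal E(g). \tag{33}
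$$

By (7) and Lemma 1(3), $\|F\|_{L^4}^2\le C\mathcal E(g)^{1/2}$. So (33) forces $\mathcal E(g)\le C$. It follows that
$$
\|F\|_{H^1}\le C,\qquad \big|\|F\|_{L^2}-1\big|\le o_\eta(1),\qquad \mathcal J(F)\ge\mathcal J(\Phi)-o_\eta(1).
$$
By (9), $F$ is within $o_\eta(1)$ of some $\pm\Phi(\cdot-z)$. The sign is positive, because $F$ is close to $\bar g\ge0$.

On $\mathcal A$, the $m$-norm and the Lebesgue norm of a function that is constant on tiles agree up to a factor $1+O(\tau)$. Since $\Phi$ and $\nabla\Phi$ decay exponentially, averaging $\Phi_z$ on tiles and passing from the plane to the torus each cost $o(1)$. Thus $\|g-\Phi_z\|_2\le o_\eta(1)$.

Finally, $\|f-g\|_2\le C\eta^{1/4}+o(1)$. None of the events used depends on $f$, and $\eta$ is arbitrary. ∎

*Proof of Lemma 6.* We use Stampacchia's truncation method [23]. Fix a small $\eta$ and put $g=f^\star/w$. By (17), $|E_1-\gamma|\le C_\eta$. The eigenvalue equation, (15) and (16) then give

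$$
|\mathcal E_w(g,\psi)|\le C_\eta\|g\psi\|_*\qquad\text{for all }\psi. \tag{34}
$$

For either sign, let $\varphi=\pm(g-\Phi_z)$. For $t>0$ put $\psi=(\varphi-t)_+$ and $A(t)=m\{\psi>0\}$. Write $D$ for quantities of the form $C_\eta(1+\|g\|_\infty)$. On every edge,
$$
|\delta(g\psi)|\le\|g\|_\infty|\delta\psi|+\min(\psi(x),\psi(y))\,|\delta g| .
$$
When the minimum is positive, $|\delta g|\le|\delta\psi|+Cr$, since $\Phi_z$ is Lipschitz. Hence $\|g\psi\|_*\le D\|\psi\|_*$. Also $|\mathcal E_w(\Phi_z,\psi)|\le C[\psi]_1$ and $\delta\varphi\,\delta\psi\ge(\delta\psi)^2$. From (34) and Cauchy–Schwarz,

$$
[\psi]_2^2\le D\|\psi\|_*\le DA^{1/2}\big(\|\psi\|_2+[\psi]_2\big). \tag{35}
$$

Suppose that $0<A\le c$. Then $A\ge1/\nu\ge r^5$, so there is a level $j\le j_*$ with $2^{-j}\asymp A^{1/5}$. By Cauchy–Schwarz on each square,
$$
\|\psi_j\|_2^2\le CA4^j\|\psi\|_2^2\le\tfrac14\|\psi\|_2^2.
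$$
Lemma 1(2) now gives $\|\psi\|_2\le CA^{1/5}[\psi]_2$. With (35) we obtain $[\psi]_2\le DA^{1/2}$, and so
$$
y(t):=\|\psi\|_1\le A^{1/2}\|\psi\|_2\le DA(t)^{6/5}.
$$

Almost everywhere $y'=-A\le-(y/D)^{5/6}$. Since $A$ is nonincreasing, we may integrate this until $y$ vanishes. The result is

$$
\max\varphi\le t+6DA(t)^{1/5}\qquad\text{whenever }A(t)\le c. \tag{36}
$$

By Lemma 2 we can choose $t=C\eta^{1/4}$ so that $|g-\Phi_z|\le t/2+2|f^\star-\Phi_z|$ at every node. Then $A(t)\le16t^{-2}\|f^\star-\Phi_z\|_2^2=o(1)$. Using (36) for both signs gives
$$
\|g-\Phi_z\|_\infty\le C\eta^{1/4}+o(1)(1+\|g\|_\infty).
$$
Therefore w.h.p. $\|g\|_\infty\le C$ and $\|f^\star-\Phi_z\|_\infty\le C\eta^{1/4}$. Since $\eta$ is arbitrary, the lemma follows. ∎
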